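# On the minimum number of microphones for noise-free localization of multiple acoustic sources with arbitrary signals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Several point sources emit unknown signals at the same time. How many microphones are needed to determine where they are? The classical answer for $k$ sources is $2k$, but it assumes that any $2k$ steering vectors are linearly independent. For positions in space, no array of that size has this property at a single frequency. We show that bandwidth restores the classical count up to a lower order term. We assume noise-free, free-field propagation in $\mathbb R^d$, $d\ge2$, with known microphone positions and a known attenuation law, and we assume that the sources lie outside a ball containing the array. We construct arrays of $2k+O(\sqrt k)$ microphones that determine the positions and signals of every set of at most $k$ sources. The sources may be arbitrarily close together, and their signals are arbitrary functions of finite energy. Every array with fewer than $2k+d-1$ microphones fails. If $e$ recordings may be corrupted, both bounds increase by $2e$. The arrays have very strongly graded spacings, and the result concerns uniqueness, not stability under noise.

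## I. Introduction

Microphone arrays locate sound sources from the differences between propagation delays. Gao, Yiu, Nordholm and Ye [1] asked when a single source is recovered exactly if these differences are free of error. They called this regime the performance limit, studied the region in which a convex relaxation is exact, and named multiple sources as a further problem. With several sources, the delays are no longer given, because each microphone records one mixture of unknown signals. Before any method can be exact, the mixtures must determine the sources, and the number of microphones needed for this is the subject of this paper.

The standard answer is due to Bresler and Macovski [2] and to Wax and Ziskind [3]. If any $m$ steering vectors of an array of $m$ sensors are linearly independent, then $k$ sources with arbitrary signals are determined when $m\ge2k$. A uniform linear array satisfies this hypothesis when each source is described by one angle. For other arrays it can fail, which is known as rank ambiguity [4]. For positions in space it must fail at each single frequency, where at least $5k/2$ microphones are needed (Section V). Other results restrict the scene. They concern almost every set of parameters [5], sources of constant strength observed at many frequencies [6], or arrival times that have already been extracted from the recordings [7], [8]. For all positions and all signals, a count of parameters shows that $8k+1$ generic microphones suffice in space (Remark 1).

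We prove that the correct leading constant is 2. Consider noise-free, free-field recordings with known attenuation, and sources anywhere outside a fixed ball. Let $m^*(k)$ be the least number of microphones that determines every scene of at most $k$ such sources. In three dimensions,

$$2k+2\ \le\ m^*(k)\ \le\ 2k+120\lceil\sqrt{2k}\,\rceil .$$

We know of no earlier bound with leading constant 2 that covers all positions and all signals. The upper bound follows from a wideband form of the hypothesis of [3]: in our arrays, any $n+O(\sqrt n)$ microphones make the steering vectors of any $n$ points outside the ball independent at almost every frequency.

A count of parameters does not reach this bound, since each source has $d$ free coordinates that can be used to create cancellations. We instead place the microphones at rapidly increasing distances from a centre. If a microphone adds nothing to those inside it, then its one equation splits into many. Many such microphones can occur only if the sources form a few very tight clusters, and that case is settled by induction.

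Several tools come from elsewhere. Cancellation among the earliest terms of a linear relation is the basis of tropical rank [9]. Algebraically independent designs for the recovery of point sets appear in [10], and arrays with several scales in [11]. The passage from independent parameters in a determinant to matroid union is standard [12].

Section II gives the model and the array. Section III proves the independence theorem. Section IV deduces the number of microphones, allowing for corrupted recordings, and Section V gives applications. The longer proofs of lemmas are in the appendix.

## II. Formulation and array model

### A. Signal Model

Let $d\ge2$, take the speed of sound to be 1, and let $\boldsymbol a_1,\dots,\boldsymbol a_m\in\mathbb R^d$ be the microphone positions. Sources lie in

$$\Omega=\{\mathbf s:\|\mathbf s\|\ge1\}$$

and never coincide with a microphone. The radius 1 only fixes the unit of length, so the excluded ball may be as small as we wish.

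A *scene* is a finite set $S\subset\Omega$ with a nonzero signal $f_{\mathbf s}\in L^2(\mathbb R)$ for each $\mathbf s\in S$. Microphone $j$ records

$$y_j(t)=\sum_{\mathbf s\in S}g(\|\boldsymbol a_j-\mathbf s\|)\,f_{\mathbf s}\big(t-\|\boldsymbol a_j-\mathbf s\|\big).\tag{1}$$

The attenuation $g$ is a known real function without zeros. The wave equation in $\mathbb R^3$ has $g(r)=1/(4\pi r)$, and the pure delay model has $g=1$.

In the frequency domain, (1) is multiplication by the steering matrix

$$X(\omega)=\big(g_{j\mathbf s}\,e^{-\mathrm i\omega\|\boldsymbol a_j-\mathbf s\|}\big)_{j,\mathbf s}.\tag{2}$$

Until Section IV, the gains $g_{j\mathbf s}$ are arbitrary nonzero numbers.

### B. Algebraic Model

Let $F$ be a real closed field, such as $\mathbb R$. Let $\mathcal R$ be the ring of finite sums $\sum_t c_tz^t$ with coefficients and exponents in $F$, where $z^tz^{t'}=z^{t+t'}$. The least exponent of a nonzero element $c$ is denoted by $\operatorname{ord}c$. It is additive under multiplication, so $\mathcal R$ is an integral domain.

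For positions in $F^d$ and gains in $F\setminus\{0\}$, put

$$X_{j\mathbf s}=g_{j\mathbf s}\,z^{\|\boldsymbol a_j-\mathbf s\|}.$$

We write $X[J,S]$ for the submatrix with rows $J$ and columns $S$, and $\operatorname{rk}(J,S)$ for its rank over the fraction field of $\mathcal R$.

When $F=\mathbb R$, the substitution $z^t\mapsto e^{-\mathrm i\omega t}$ sends each nonzero element of $\mathcal R$ to a nonzero entire function. Hence $\operatorname{rk}(J,S)$ is the rank of the corresponding submatrix of (2) for all $\omega$ outside a discrete set.

### C. Graded Array Model

We first treat the ratios between successive radii as infinitely large. Real arrays are recovered at the end of Section III.

Put $K_1=\mathbb R$ and $K_i=K_{i-1}(\lambda_i)$ for $2\le i\le m+1$, ordered so that the indeterminate $\lambda_i$ exceeds every element of $K_{i-1}$. From now on $F$ is the real closure of $K_{m+1}$, and $\Omega_F=\{\mathbf s\in F^d:\|\mathbf s\|\ge1\}$.

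Choose $\boldsymbol v_1,\dots,\boldsymbol v_m$ in the open unit ball of $\mathbb R^d$, with all $dm$ coordinates algebraically independent over $\mathbb Q$. The *graded array* is

$$\boldsymbol a_i=\rho_i\boldsymbol v_i,\qquad \rho_i=(\lambda_{i+1}\cdots\lambda_{m+1})^{-1},\qquad i=1,\dots,m.\tag{3}$$

Thus $\rho_i/\rho_{i-1}=\lambda_i$, and the coordinates of the $\boldsymbol a_i$ are algebraically independent over $\mathbb Q$.

For $x,y\in F$, write $x\lesssim y$ if $|x|\le N|y|$ for some positive integer $N$. Write $x\ll y$ if $N|x|<|y|$ for every positive integer $N$. Exactly one of $x\lesssim y$ and $y\ll x$ holds.

Describe a source by its direction $\boldsymbol u=\mathbf s/\|\mathbf s\|$ and its inverse range $\kappa=1/\|\mathbf s\|$, and let

$$\psi(\boldsymbol x,\mathbf s)=\|\boldsymbol x-\mathbf s\|-\|\mathbf s\|$$

be its time difference of arrival between $\boldsymbol x$ and the origin. For two sources define

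$$\tau_i(\mathbf s,\mathbf s')=\psi(\boldsymbol a_i,\mathbf s)-\psi(\boldsymbol a_i,\mathbf s'),\qquad 
\delta_i(\mathbf s,\mathbf s')=\rho_i\|\boldsymbol u-\boldsymbol u'\|+\rho_i^2|\kappa-\kappa'|.$$

Each $\delta_i$ is an $F$-valued metric on $\Omega_F$, and

$$(\rho_j/\rho_i)^2\,\delta_i\le\delta_j\le(\rho_j/\rho_i)\,\delta_i\qquad(j\le i).\tag{4}$$

**Lemma 1.** *For $\mathbf s,\mathbf s'\in\Omega_F$ and $\boldsymbol w\in F^d$ with $\|\boldsymbol w\|\le1$,*

$$\psi(\rho_i\boldsymbol w,\mathbf s)-\psi(\rho_i\boldsymbol w,\mathbf s')=-\rho_i(\boldsymbol u-\boldsymbol u')\cdot\boldsymbol w+\frac{\rho_i^2(\kappa-\kappa')}{2}\big(\|\boldsymbol w\|^2-(\boldsymbol u'\cdot\boldsymbol w)^2\big)+E,\tag{5}$$

*where $E\lesssim\rho_i\delta_i(\mathbf s,\mathbf s')$. In particular, $\tau_i(\mathbf s,\mathbf s')\lesssim\delta_i(\mathbf s,\mathbf s')$.*

*Proof.* See the appendix. □

## III. Independence of steering vectors

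Up to and including Theorem 1, the array is (3) and all sources lie in $\Omega_F$.

### A. Ties and Confusions

Let $T$ be a finite set of sources with times $t_{\mathbf s}\in F$. Microphone $j$ has a *tie* in $T$ if

$$\|\boldsymbol a_j-\mathbf s\|+t_{\mathbf s}=\|\boldsymbol a_j-\mathbf s'\|+t_{\mathbf s'}$$

for two distinct points of $T$. Ties arise from cancellation. Suppose that the elements $c_{\mathbf s}\in\mathcal R$ are nonzero and $\sum_{\mathbf s\in C}X_{j\mathbf s}c_{\mathbf s}=0$ for a nonempty set $C\subseteq T$. Then the least exponent occurs in two summands, so $j$ has a tie in $T$ for the times $t_{\mathbf s}=\operatorname{ord}c_{\mathbf s}$.

**Lemma 2.** *For fixed times, at most $(d+1)|T|$ microphones have a tie in $T$. Consequently, for any set $I$ of microphones,*

$$\operatorname{rk}(I,T)<|T|\quad\Longrightarrow\quad |I|\le(d+1)\big(\operatorname{rk}(I,T)+1\big).\tag{6}$$

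*Proof.* See the appendix. □

**Remark 1.** The proof uses only the algebraic independence of the microphone coordinates, so it applies to almost every real array. For such an array, $2(d+1)k+1$ microphones give any $2k$ columns full rank. This is the count $8k+1$ mentioned in the introduction.

We say that microphone $i$ *confuses* two distinct sources if $\tau_i(\mathbf s,\mathbf s')\ll\delta_i(\mathbf s,\mathbf s')$. Let $\mathcal C(T)$ be the set of microphones that confuse some pair in $T$.

**Lemma 3.** $|\mathcal C(T)|\le d|T|$.

*Proof.* See the appendix. □

### B. Redundant Microphones

Fix a finite set $S$ with $|S|\ge2$. For $2\le i\le m$ let

$$D_i=\max_{\mathbf s,\mathbf s'\in S}\delta_{i-1}(\mathbf s,\mathbf s').$$

By Lemma 1 and (4), $D_i$ bounds, up to a constant, the delay differences at all microphones before $i$. Let $\mathfrak m_{i-1}$ be the set of elements of $F$ that are smaller in absolute value than every positive element of $K_{i-1}$. We use three partitions of $S$ at level $i$:

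- two sources are in the same *class* if $\tau_i(\mathbf s,\mathbf s')\lesssim D_i$;
- they are in the same *group* if $\delta_i(\mathbf s,\mathbf s')\lesssim D_i$;
- they are in the same *block* if $\delta_{i-1}(\mathbf s,\mathbf s')/D_i\in\mathfrak m_{i-1}$.

**Lemma 4.**

*(a) Each group at level $i$ lies in one class at level $i$. Two sources in the same class but in different groups are confused by microphone $i$.*

*(b) Each group at level $i$ lies in one block at level $i$. There are at least two blocks, and hence at least two groups.*

*(c) If $2\le j<i$, each block at level $i$ lies in one group at level $j$.*

*Proof.* The first statement in (a) follows from Lemma 1. For the second, $\tau_i\lesssim D_i\ll\delta_i$.

Within a group, (4) gives $\delta_{i-1}\lesssim D_i/\lambda_i$, and $1/\lambda_i\in\mathfrak m_{i-1}$. A pair attaining $D_i$ lies in different blocks. This proves (b).

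For (c), (4) gives $\delta_j\le\delta_{i-1}$ and $D_i\le(\lambda_j\cdots\lambda_{i-1})^2D_j$. The factor $(\lambda_j\cdots\lambda_{i-1})^2$ belongs to $K_{i-1}$. Hence $\delta_j/D_j\in\mathfrak m_{i-1}$ within a block. □

Let $J$ be a set of microphones. Call $i\in J$ *redundant* if row $i$ of $X[J,S]$ is in the span of the rows $j\in J$ with $j<i$. There are exactly $|J|-\operatorname{rk}(J,S)$ redundant indices. All of them are at least 2, since no row is zero.

**Lemma 5.** *If $i$ is redundant and $X[J,S]\,c=0$, then $\sum_{\mathbf s\in C}X_{i\mathbf s}c_{\mathbf s}=0$ for every class $C$ at level $i$.*

*Proof.* Fix $\mathbf s_0\in S$. Multiplying rows and columns by monomials, and rescaling $c$ accordingly, we may assume that

$$X_{j\mathbf s}=g_{j\mathbf s}\,z^{\tau_j(\mathbf s,\mathbf s_0)}.\tag{7}$$

Let $G=\{t\in F:t\lesssim D_i\}$, an additive subgroup of $F$. Let $\mathcal R_G\subseteq\mathcal R$ be the subring of sums with exponents in $G$. The rows before $i$ have entries in $\mathcal R_G$. By Gaussian elimination, their kernel is spanned over the fraction field of $\mathcal R$ by vectors $b$ with entries in $\mathcal R_G$.

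Row $i$ annihilates each such $b$. The sums $\sum_{\mathbf s\in C}X_{i\mathbf s}b_{\mathbf s}$ for different classes $C$ have their exponents in different cosets of $G$. Each of these sums therefore vanishes. Since $c$ is a linear combination of the vectors $b$, the claim follows. □

The next lemma shows that many redundant microphones force the sources into a few groups.

**Lemma 6.** *Let $p$ be a positive integer with $|S|\le p^2$. Suppose that $X[J,S]\,c=0$ for a vector $c\in\mathcal R^S$ with no zero entry. If at least $(5d+1)p$ redundant indices are greater than or equal to $i$, then there are fewer than $2p$ groups at level $i$.*

*Proof.* See the appendix. □

When there are few blocks, the inner microphones can be divided among them almost freely.

**Lemma 7.** *Let $B_1,\dots,B_h$ be the blocks at level $i$, and let $J'\subseteq\{1,\dots,i-1\}$. There is a set $I\subseteq J'$ such that*

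$$\sum_{\nu=1}^h\operatorname{rk}(I,B_\nu)\le\operatorname{rk}(J',S),\tag{8}$$

$$|I|-\sum_{\nu=1}^h\operatorname{rk}(I,B_\nu)\ge|J'|-\operatorname{rk}(J',S)-(d+1)h.\tag{9}$$

*Proof.* See the appendix. □

### C. An Independence Theorem

Define

$$\gamma(n)=(d+2)(7d+3)\lceil\sqrt n\,\rceil .$$

**Theorem 1.** *(Rank theorem). For the graded array (3), every set $J$ of microphones, every $S\subset\Omega_F$ with $|S|\le n$ and all nonzero gains,*

$$\operatorname{rk}(J,S)\ge\min\{|S|,\ |J|-\gamma(n)\}.$$

*Proof.* Put $p=\lceil\sqrt n\rceil$ and $q=(7d+3)p$, so that $\gamma=\gamma(n)=(d+2)q$. Suppose that the statement fails, and choose a counterexample $(J,S)$ with $|S|$ minimal. Then $\operatorname{rk}(J,S)<|S|$, and the number $N$ of redundant indices exceeds $\gamma$. In particular $J\ne\emptyset$ and $|S|\ge2$. A dependent proper subset of the columns would be a smaller counterexample. Hence there is a kernel vector $c\in\mathcal R^S$ with no zero entry.

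*Step 1: there are few blocks.* Let $i$ be the $(5d+1)p$-th largest redundant index. By Lemmas 6 and 4(b), the number $h$ of blocks at level $i$ satisfies $2\le h<2p$. The set $J'=J\cap\{1,\dots,i-1\}$ contains

$$N'=N-(5d+1)p=|J'|-\operatorname{rk}(J',S)$$

redundant indices. Put $y=N'-(d+1)h$. Then

$$y\ge N-q>\gamma-q=(d+1)q.\tag{10}$$

*Step 2: fewer than $q$ sources lie outside one block.* Take $I$ from Lemma 7. By (8), some block $B$ has $\operatorname{rk}(I,B)<|B|$. Since $B\ne S$, minimality gives $\operatorname{rk}(I,B)\ge|I|-\gamma$. By (9) and (10),

$$\sum_{B_\nu\ne B}\operatorname{rk}(I,B_\nu)\le\gamma-y<q.\tag{11}$$

If another block had dependent columns on $I$, then (6) and (11) would give $|I|\le(d+1)q$. This is impossible, because (9) gives $|I|\ge y$. So all other blocks have full column rank, and (11) becomes $|S\setminus B|<q$.

*Step 3: more than $q$ sources lie outside that block.* Let $T$ consist of one source from each block, and let $j\in J'$ be redundant. By Lemma 4(b) and (c), there are at least two groups at level $j$, and each is a union of blocks at level $i$. So $T$ meets two of these groups.

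If $j\notin\mathcal C(T)$, Lemma 4(a) shows that there are at least two classes at level $j$. One class contains $B$, so another lies in $S\setminus B$. By Lemma 5, microphone $j$ has a tie in $S\setminus B$ for the times $\operatorname{ord}c_{\mathbf s}$. Lemmas 2 and 3 now give

$$N'\le dh+(d+1)|S\setminus B|.$$

Thus $y\le(d+1)|S\setminus B|$, and (10) gives $|S\setminus B|>q$. This contradicts Step 2. □

**Theorem 2.** *(Independence theorem). For every $d\ge2$ and every $m$, there is a nonempty open set of real arrays of $m$ microphones, all inside the unit ball, with the following property. For every $n$, any $n$ distinct points of $\Omega$, any nonzero real gains and any set of at least $n+\gamma(n)$ microphones, the steering matrix (2) has rank $n$ for all $\omega$ outside a discrete set.*

The discrete set may depend on the points, the gains and the chosen microphones.

*Proof.* Only $n\le m$ is relevant. A minor of $X$ is nonzero in $\mathcal R$ exactly when, for some permutation, the signed products of gains over all permutations with the same total distance have a nonzero sum. The algebraic form of the property, together with the conditions $\|\boldsymbol a_j\|<1$, is therefore a first-order formula in the microphone coordinates.

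By quantifier elimination [13], this formula is equivalent, over all real closed fields, to a Boolean combination of sign conditions on finitely many nonzero polynomials with integer coefficients. The graded array satisfies the formula by Theorem 1. None of these polynomials vanishes there, because its coordinates are algebraically independent.

The values of these polynomials are nonzero elements of $\mathbb R(\lambda_2,\dots,\lambda_{m+1})$. By the definition of the ordering, their signs are preserved if we substitute a sufficiently large real number for $\lambda_2$, then a sufficiently large real number for $\lambda_3$, and so on. The resulting real array satisfies the same strict inequalities, and so does every array near it. □

Since the set is open and membership in the formula is decidable, a suitable array with rational coordinates can be computed for each $m$. We do not claim an efficient procedure.

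## IV. The number of microphones and error correction

We say that an array *determines $k$ sources with $e$ errors* if any two different scenes, each with at most $k$ sources, produce different recordings (1) at $2e+1$ or more microphones. This is exactly the condition under which the number, positions and signals of the sources remain determined when up to $e$ unidentified recordings are replaced by arbitrary functions. Let $m^*(k,e)$ be the least size of such an array, so that $m^*(k)=m^*(k,0)$.

**Theorem 3.** *Let $d\ge2$, $k\ge1$ and $e\ge0$. In the noise-free model (1), with any known nowhere vanishing attenuation and with sources in $\Omega$,*

$$2k+2e+d-1\ \le\ m^*(k,e)\ \le\ 2k+2e+(d+2)(7d+3)\lceil\sqrt{2k}\,\rceil .$$

*The lower bound holds for microphones placed anywhere in $\mathbb R^d$. The upper bound is achieved by a nonempty open set of arrays inside the unit ball, which does not depend on $g$.*

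*Proof.* For the upper bound, take an array from Theorem 2 with $m=2k+2e+\gamma(2k)$. Suppose that two scenes agree at a set $J$ of at least $m-2e$ microphones. Let $S$ be the union of their source sets. Let $f_{\mathbf s}$ be the difference of their signals at $\mathbf s$, an absent source having signal zero. Then

$$\sum_{\mathbf s\in S}X_{j\mathbf s}(\omega)\,\hat f_{\mathbf s}(\omega)=0\qquad(j\in J)$$

for almost every $\omega$. Since $|S|\le2k$, the matrix has full column rank almost everywhere. All $f_{\mathbf s}$ vanish, so the scenes are equal.

For the lower bound, let $m\le2k+2e+d-2$. Remove $\min\{2e,m\}$ microphones and call the remaining set $J$, so that $|J|\le2k+d-2$. It suffices to find two different scenes that agree on $J$. If these microphones lie in a hyperplane, take a distant source off the hyperplane and its mirror image, with the same signal.

Otherwise, choose $d$ affinely independent microphones in $J$. The points equidistant from them form a line. Let $S$ consist of $2k$ admissible source positions on this line. The $d$ corresponding rows of $X[J,S]$ are equal, so

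$$\operatorname{rk}(J,S)\le|J|-d+1\le2k-1.$$

Take a nonzero kernel vector with entries $c_{\mathbf s}=\sum_rc_{\mathbf s,r}z^r$. At least two entries are nonzero. For a nonzero smooth pulse $\varphi$ of compact support, put $f_{\mathbf s}(t)=\sum_rc_{\mathbf s,r}\varphi(t-r)$. These signals produce silence on $J$, and $f_{\mathbf s}\neq0$ exactly when $c_{\mathbf s}\neq0$.

Divide the points with $f_{\mathbf s}\ne0$ into two nonempty sets of size at most $k$. Use the signals $f_{\mathbf s}$ on the first set and $-f_{\mathbf s}$ on the second. The two scenes have no position in common and agree on $J$. □

## V. Examples and applications

**One frequency is not enough.** Suppose that $g$ is continuous and that only one frequency is observed. Near any scene of $k$ sources, the positions and complex amplitudes range over an open subset of $\mathbb R^{(d+2)k}$. The data depend continuously on them and lie in $\mathbb R^{2m}$. By invariance of domain, uniqueness requires $m\ge(d+2)k/2$. In space this is $5k/2$, which exceeds the upper bound of Theorem 3 with $e=0$ for large $k$. Theorem 3 includes signals confined to an arbitrarily narrow band, so any positive bandwidth lowers the leading constant.

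**Subspace localization.** Wideband subspace methods [16] report the positions whose steering vectors lie in the range of the cross-spectral matrix. When the $k$ source steering vectors are independent, they need at least $k+1$ microphones. Theorem 2 shows that $k+O(\sqrt k)$ microphones exclude every false position.

**Corollary 1.** *Take an array from Theorem 2 with $m\ge k+1+\gamma(k+1)$, and let $S\subset\Omega$ have $k$ points. Suppose that the noise-free cross-spectral matrix is $C(\omega)=X(\omega)P(\omega)X(\omega)^*$, where the source matrix $P(\omega)$ is positive definite on a set $W$ of finite positive measure. Let $\boldsymbol x(\mathbf s,\omega)$ be the steering vector of $\mathbf s$. Then, for $\mathbf s\in\Omega$,*

$$\int_W\operatorname{dist}\big(\boldsymbol x(\mathbf s,\omega),\operatorname{range}C(\omega)\big)^2\,d\omega=0\quad\Longleftrightarrow\quad\mathbf s\in S .$$

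*Proof.* On $W$, the matrices $C(\omega)$ and $X(\omega)$ have the same range. This range contains the steering vectors of $S$. If $\mathbf s\notin S$, Theorem 2 applied to $S\cup\{\mathbf s\}$ shows that the distance is positive for almost every $\omega\in W$. □

**Echoes.** An image source emits a filtered copy of the signal of a speaker, so the two are fully coherent. Theorem 3 permits this. Suppose that the speakers and their images number at most $k$ in total, all lie in $\Omega$, and each image emits the same signal towards all microphones. Then $2k+O(\sqrt k)$ microphones determine all their positions and signals, without knowledge of the walls or the reflection filters.

## VI. Conclusion

In the noise-free, free-field model, $(2+o(1))k$ microphones are necessary and sufficient to determine $k$ sources with arbitrary signals anywhere outside a ball. Each corrupted recording adds two microphones to both bounds. To first order, unknown positions in space therefore cost no more microphones than unknown angles on a linear array.

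Three questions remain open. We have not determined the second order term, which lies between $d-1$ and $O(\sqrt k)$. The proof needs very strongly graded spacings and does not show that almost every array attains the constant 2. Finally, it gives no estimate of the sensitivity to noise.

## Appendix

All transcendence degrees are over $\mathbb Q$. We use three standard facts.

**(A)** Suppose that the coordinates of a finite family of vectors are algebraically independent over $\mathbb Q$, and let $L$ be a subfield of transcendence degree at most $N$. After deleting at most $N$ vectors, the remaining coordinates are algebraically independent over $L$. Indeed, by additivity of transcendence degree, a maximal set of coordinates independent over $L$ omits at most $N$ of them. In particular, at most $N$ of the vectors are zeros of nonzero polynomials over $L$.

**(B)** *Abhyankar's inequality* [14]. Let $L$ be a field of finite transcendence degree with a valuation that is trivial on $\mathbb Q$. The transcendence degree of the residue field plus the rational rank of the value group is at most the transcendence degree of $L$.

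**(C)** *Matroid union* [15]. Let $r_1,\dots,r_h$ be the rank functions of matroids on a finite set $U$. Over disjoint sets $I_\nu$, each independent in the $\nu$th matroid, the maximum of $\sum_\nu|I_\nu|$ equals

$$\min_{I\subseteq U}\Big(|U\setminus I|+\sum_\nu r_\nu(I)\Big).$$

### Proof of Lemma 1

We first work over $\mathbb R$. We have

$$\psi(\boldsymbol x,\mathbf s)=\frac{\kappa\|\boldsymbol x\|^2-2\boldsymbol u\cdot\boldsymbol x}{1+\sqrt{1-2\kappa\,\boldsymbol u\cdot\boldsymbol x+\kappa^2\|\boldsymbol x\|^2}} .$$

The right side is smooth in $(\boldsymbol x,\boldsymbol u,\kappa)$ near the compact convex set $\|\boldsymbol x\|\le1/4$, $\|\boldsymbol u\|\le1$, $0\le\kappa\le1$. Its Taylor polynomial of degree two in $\boldsymbol x$ is

$$-\boldsymbol u\cdot\boldsymbol x+\tfrac\kappa2\big(\|\boldsymbol x\|^2-(\boldsymbol u\cdot\boldsymbol x)^2\big).$$

The gradient of the remainder with respect to $(\boldsymbol u,\kappa)$ is uniformly $O(\|\boldsymbol x\|^3)$. Also $|(\boldsymbol u\cdot\boldsymbol x)^2-(\boldsymbol u'\cdot\boldsymbol x)^2|\le2\|\boldsymbol x\|^2\|\boldsymbol u-\boldsymbol u'\|$. Hence, for some integer $C$, the difference $\psi(\boldsymbol x,\mathbf s)-\psi(\boldsymbol x,\mathbf s')$ differs from

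$$-(\boldsymbol u-\boldsymbol u')\cdot\boldsymbol x+\tfrac{\kappa-\kappa'}2\big(\|\boldsymbol x\|^2-(\boldsymbol u'\cdot\boldsymbol x)^2\big)$$

by at most $C\big(\|\boldsymbol x\|^2\|\boldsymbol u-\boldsymbol u'\|+\|\boldsymbol x\|^3|\kappa-\kappa'|\big)$. This is a first-order statement, so it also holds over $F$ [13]. Substituting $\boldsymbol x=\rho_i\boldsymbol w$ gives (5). □

### Proof of Lemma 2

Let $L$ be generated over $\mathbb Q$ by the coordinates of $T$ and the times. Its transcendence degree is at most $(d+1)|T|$. Suppose that $j$ has a tie between $\mathbf s$ and $\mathbf s'$, and put $b=t_{\mathbf s'}-t_{\mathbf s}$. Squaring twice shows that $\boldsymbol a_j$ is a zero of

$$\big(\|\boldsymbol x-\mathbf s\|^2-\|\boldsymbol x-\mathbf s'\|^2+b^2\big)^2-4b^2\|\boldsymbol x-\mathbf s\|^2\in L[\boldsymbol x].$$

Its quadratic part is $4((\mathbf s-\mathbf s')\cdot\boldsymbol x)^2-4b^2\|\boldsymbol x\|^2$. This is nonzero, because $\mathbf s\ne\mathbf s'$ and $d\ge2$. The first claim follows from (A).

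For (6), take a minimal dependent set of columns $T'\subseteq T$. Then $|T'|\le\operatorname{rk}(I,T)+1$. A kernel vector on $T'$ has no zero entry, so every microphone of $I$ has a tie in $T'$ for one common choice of times. □

### Proof of Lemma 3

Let $L$ consist of the elements of $F$ that are algebraic over the field generated over $\mathbb Q$ by $\lambda_2,\dots,\lambda_{m+1}$ and the coordinates of $T$. Its transcendence degree is at most $m+d|T|$. It contains the quantities $\boldsymbol u$, $\kappa$ and $\delta_i$ for the sources in $T$.

Give $L$ the valuation with ring $\{x\in L:x\lesssim1\}$. The residue of such an element is the unique real number infinitely close to it, so the residue field $\bar L$ is a subfield of $\mathbb R$. Every nontrivial Laurent monomial in the $\lambda_i$ is infinite or infinitesimal. Hence the value group has rational rank at least $m$. By (B), $\bar L$ has transcendence degree at most $d|T|$.

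Suppose that $i$ confuses $\mathbf s,\mathbf s'\in T$. Put $\boldsymbol w=\boldsymbol v_i$ in (5), divide by $\delta_i(\mathbf s,\mathbf s')$, and take the infinitely close real numbers on both sides. Since $\rho_i\ll1$, we obtain

$$\boldsymbol\alpha\cdot\boldsymbol v_i+\tfrac\beta2\big(\|\boldsymbol v_i\|^2-(\bar{\boldsymbol u}\cdot\boldsymbol v_i)^2\big)=0,$$

where $\boldsymbol\alpha$, $\beta$ and $\bar{\boldsymbol u}$ have entries in $\bar L$, with $\|\boldsymbol\alpha\|+|\beta|=1$ and $\|\bar{\boldsymbol u}\|=1$. The quadratic form in parentheses has trace $d-1\ne0$. So $\boldsymbol v_i$ is a zero of a nonzero polynomial over $\bar L$, and (A) completes the proof. □

### Proof of Lemma 6

Suppose that there are at least $2p$ groups at level $i$. Fewer than $p$ of them have more than $p$ points. Choose distinct groups $\Gamma_1,\dots,\Gamma_p$ of size at most $p$, and points $\mathbf s_\nu\in\Gamma_\nu$. Let $R$ be the set of redundant indices $j\ge i$. By Lemma 4(b) and (c), the groups at each such level $j$ refine those at level $i$.

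If the class of $\mathbf s_\nu$ at level $j\in R$ lies in $\Gamma_\nu$, then by Lemma 5 microphone $j$ has a tie in $\Gamma_\nu$ for the times $\operatorname{ord}c_{\mathbf s}$. By Lemma 2, this happens for at most $(d+1)p$ indices $j$. For every other $j\in R$, choose a point $\pi(\nu,j)$ in that class and outside $\Gamma_\nu$. By Lemma 4(a), microphone $j$ confuses $\mathbf s_\nu$ and $\pi(\nu,j)$.

Now let $T$ be any subset of $S$ with $\{\mathbf s_1,\dots,\mathbf s_p\}\subseteq T$ and $|T|\le2p$. Lemma 3 gives $|\mathcal C(T)|\le2dp$. The number of pairs $(\nu,j)$ with $j\in R\setminus\mathcal C(T)$ for which $\pi(\nu,j)$ is defined is therefore at least

$$p\big((5d+1)p-(d+1)p-2dp\big)=2dp^2>2d\,|S\setminus T| .$$

For these pairs $\pi(\nu,j)\notin T$, since $j\notin\mathcal C(T)$. For the same reason, the points $\mathbf s_1,\dots,\mathbf s_p$ lie in different classes at level $j$. Thus, for fixed $j$, the points $\pi(\nu,j)$ are distinct. It follows that some $\mathbf s\in S\setminus T$ occurs as $\pi(\nu,j)$ for at least $2d+1$ different indices $j\notin\mathcal C(T)$. Hence

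$$|\mathcal C(T\cup\{\mathbf s\})|\ge|\mathcal C(T)|+2d+1 .$$

Start from $T=\{\mathbf s_1,\dots,\mathbf s_p\}$ and repeat this step $p$ times. The result is a set of $2p$ sources with $|\mathcal C(T)|\ge(2d+1)p$. This contradicts Lemma 3. □

### Proof of Lemma 7

Fix $\mathbf s_0\in B_1$, with direction $\boldsymbol u_0$ and inverse range $\kappa_0$, and use the normalization (7). Put $\rho=\rho_{i-1}$.

Let $\mathcal O$ be the ring of elements of $F$ that are bounded in absolute value by an element of $K_{i-1}$. Its maximal ideal is $\mathfrak m_{i-1}$, which contains $\rho$, and its residue field contains $K_{i-1}$. For $j<i$, the vectors $\boldsymbol w_j=\boldsymbol a_j/\rho$ lie in $K_{i-1}^d$ and have norm at most 1. Their coordinates are algebraically independent over $\mathbb Q$.

For $\mathbf s\in S$ put

$$\boldsymbol\alpha_{\mathbf s}=-\rho(\boldsymbol u-\boldsymbol u_0)/D_i,\qquad\beta_{\mathbf s}=\rho^2(\kappa-\kappa_0)/D_i .$$

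These have entries in $\mathcal O$, and

$$\delta_{i-1}(\mathbf s,\mathbf s')/D_i=\|\boldsymbol\alpha_{\mathbf s}-\boldsymbol\alpha_{\mathbf s'}\|+|\beta_{\mathbf s}-\beta_{\mathbf s'}| .$$

So two sources are in the same block exactly when their pairs $(\boldsymbol\alpha,\beta)$ have the same residue. Denote the residue for $B_\nu$ by $(\bar{\boldsymbol\alpha}_\nu,\bar\beta_\nu)$, and define

$$P_\nu(\boldsymbol w)=\bar{\boldsymbol\alpha}_\nu\cdot\boldsymbol w+\tfrac{\bar\beta_\nu}2\big(\|\boldsymbol w\|^2-(\bar{\boldsymbol u}_0\cdot\boldsymbol w)^2\big).$$

These polynomials are pairwise distinct and have no constant term. By Lemma 1, for $j<i$ and $\mathbf s\in B_\nu$, the element $\tau_j(\mathbf s,\mathbf s_0)/D_i$ lies in $\mathcal O$ and has residue $P_\nu(\boldsymbol w_j)$.

Since $P_1=0$, all coefficients lie in a field $L$ of transcendence degree at most $(d+1)(h-1)+d\le(d+1)h$. By (A), there is $U\subseteq J'$ with $|U|\ge|J'|-(d+1)h$ such that the coordinates of the $\boldsymbol w_j$, $j\in U$, are algebraically independent over $L$.

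Apply (C) to the row matroids of the matrices $X[U,B_\nu]$. We obtain $I\subseteq U$ and disjoint sets $I_\nu\subseteq U$, with the rows $I_\nu$ independent on $B_\nu$, such that

$$\sum_\nu|I_\nu|=|U\setminus I|+\sum_\nu\operatorname{rk}(I,B_\nu).\tag{12}$$

Choose $T_\nu\subseteq B_\nu$ with $|T_\nu|=|I_\nu|$ and $\det X[I_\nu,T_\nu]\ne0$, where an empty determinant is 1. Laplace expansion gives

$$\det X\Big[\bigcup_\nu I_\nu,\bigcup_\nu T_\nu\Big]=\sum_f\pm\prod_\nu\det X[f^{-1}(\nu),T_\nu].\tag{13}$$

Here $f$ runs over the maps from $\bigcup_\nu I_\nu$ to $\{1,\dots,h\}$ with $|f^{-1}(\nu)|=|T_\nu|$ for all $\nu$.

For every exponent $t$ in the term indexed by $f$, the residue of $t/D_i$ is $\sum_jP_{f(j)}(\boldsymbol w_j)$. For two different maps $f$, the difference of these sums is a nonzero polynomial over $L$, evaluated at coordinates that are algebraically independent over $L$. The residues are therefore distinct, and different terms of (13) have no exponent in common.

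The term with $f^{-1}(\nu)=I_\nu$ is nonzero, so (13) is nonzero. By (12),

$$\operatorname{rk}(J',S)\ge|U\setminus I|+\sum_\nu\operatorname{rk}(I,B_\nu).$$

This gives (8). Together with the bound on $|U|$, it gives (9). □
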